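\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\spn}{\operatorname{span}}

\title{Is 3-WL Still Enough When 3D Graphs Have Edges?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A molecule has bonds as well as atomic positions, but the general completeness theorems for low-order WL tests in 3D recover only the positions. We prove that 3-WL, equivalently 2-FWL, distinguishes all 3D graphs with arbitrary node and edge labels, with no genericity or symmetry assumption. Eighteen rounds suffice, and the resulting colors are exactly the orbits on pairs of nodes. The dimension is optimal: the test fails on two 4D graphs with 16 nodes. More generally, for every $k\ge2$, $k$-FWL with arbitrary labels on $k$-tuples is complete in $\R^d$ if and only if $d\le\max\{k,3\}$. For ordinary edge labels, $(d-1)$-FWL is complete in every dimension $d\ge3$. For universally rigid 3D frameworks, 3-WL needs only the edge lengths.
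\end{abstract}

\section{WL test and labeled 3D graphs}

A \emph{graph in $\R^d$} is a finite nonempty set $V\subset\R^d$ of nodes with an arbitrary label function $\lambda$ on $V^2$. The value $\lambda(u,u)$ is a node label, and $\lambda(u,v)$ can record a bond, its type or its direction. An isomorphism is a bijection that preserves distances and labels. We also consider \emph{$k$-ary graphs}, whose labels are defined on $V^k$.

For $k\ge2$, the initial color $c^0(a)$ of $a\in V^k$ is its ordered isomorphism type: the distances between its entries and the labels of all tuples formed from them. The $k$-FWL update is
\begin{equation}
c^{t+1}(a)=\mathrm{HASH}\Big(c^t(a),\{\!\{(c^t(a[j/1]),\dots,c^t(a[j/k]))\mid j\in V\}\!\}\Big),
\end{equation}
where $a[j/i]$ has its $i$th entry replaced by $j$, and HASH is injective and common to all graphs. The test distinguishes two graphs if their multisets of colors differ in some round. The 3-WL test distinguishes the same graphs as 2-FWL, and $t$ rounds of 3-WL determine $t$ rounds of 2-FWL [6, 7]. We therefore work with 2-FWL.

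Xu [1] argued that 3-FWL distinguishes all 3D graphs given by distances alone, and asked about 3-WL. Related completeness results appear in [2, 3], while 1-WL is known to fail [8]. Delle Rose et al.\ [4] proved that three rounds of $(d-1)$-FWL determine a point cloud in $\R^d$. This answers Xu's question for point clouds, but does not say how the edges are placed on the reconstructed cloud.

The closest work on edges is by Garc\'ia et al.\ [5]. They show that two equivalent 3D representations can be aligned so that all stable colors at one chosen node agree. They recover the whole graph when the symmetry group of this row of colors is trivial or generated by one reflection, and in further configurations arising from planar graphs.

Theorem 1 below covers every 3D graph, determines the orbits on pairs, and bounds the number of rounds independently of the graph. Theorem 2 shows that neither the dimension nor the arity of the labels can be raised, and gives the exact range of $k$-FWL on $k$-ary graphs for every $k\ge2$.

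\section{Tricks in graph reconstruction}

Following Xu, we call an ambiguity in reconstruction a \emph{trick}. Two kinds matter here.

\subsection{Symmetry tricks}
Put the barycenter at the origin. The inner products of a node with two independent nodes $x,y$, together with its norm, locate it only up to the reflection $\sigma_{xy}$ in $\spn(x,y)$. The reflection argument of [4] removes this ambiguity from the positions.

\subsection{Label tricks}
A reflection may preserve all positions and still move the edges. Different nodes may then ask for different alignments. Here is an example. Let
\[
A=\{\pm e_1,\dots,\pm e_d\},\qquad H=\{h\in\{\pm1\}^d: h_1h_2\cdots h_d=1\},
\]
and take $d=4$. Define $G_1$ and $G_2$ on the 16 nodes $A\cup H$ as follows.
\begin{itemize}
\item In both graphs, join two nodes of $H$ if they differ exactly in coordinates $\{1,2\}$ or exactly in coordinates $\{3,4\}$.
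\item In $G_1$, join $\pm e_1$ to $\pm e_2$, and $\pm e_3$ to $\pm e_4$, with all choices of signs.
\item In $G_2$, join $\pm e_1$ to $\pm e_3$, and $\pm e_2$ to $\pm e_4$.
\end{itemize}
The edges of $G_1$ have four directions and those of $G_2$ have eight, so the graphs are not isomorphic. Section 5 shows that 3-WL cannot distinguish them. The underlying combinatorics is classical: adding the edges $ah$ with $a\in A$, $h\in H$ and $\langle a,h\rangle>0$ gives the $4\times4$ rook's graph and the Shrikhande graph.

\section{3-WL has no tricks in 3D}

Fix two graphs in $\R^3$ with node sets $V,V'$, each with its barycenter at the origin. We first align the colors at one node, and then show that this alignment can be chosen to work everywhere.

\subsection{Pair initialization}
We use the barycenter computation of [4]. Put $n=|V|$ and $\Gamma=\sum_j|j|^2$. Then
\[
f(u):=\sum_j|u-j|^2=n|u|^2+\Gamma,\qquad \sum_u f(u)=2n\Gamma .
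\]
The color $c^1(u,v)$ determines $n$, $f(u)$ and $f(v)$. Hence $c^2(u,v)$ determines $\Gamma$, $|u|$, $|v|$ and $\langle u,v\rangle$.

Write $(u,v)\equiv_t(u',v')$ if $c^{t+2}(u,v)=c^{t+2}(u',v')$. This implies equal labels, equal Gram matrices and $|V|=|V'|$. It is preserved by reversing both pairs and by lowering $t\ge0$. The update rule gives:

\medskip\noindent
\textbf{(R)} If $(u,v)\equiv_{t+1}(u',v')$, there is a bijection $j\mapsto j'$ from $V$ to $V'$ with $(u,j)\equiv_t(u',j')$ and $(j,v)\equiv_t(j',v')$.
\medskip

Let $g\in O(3)$. A pair $(u,v)\in V^2$ is \emph{$t$-good} for $g$ if $gu,gv\in V'$ and $(u,v)\equiv_t(gu,gv)$. A nonzero node $x$ is \emph{$t$-good} if $(x,v)$ is $t$-good for every $v\in V$. In that case $gV=V'$. If every pair is $0$-good, then $g$ is an isomorphism.

\subsection{Identify the labels in a plane}

\begin{lemma}
If $(x,y)$ is $(t+2)$-good, then all pairs of nodes in $\spn(x,y)$ are $t$-good.
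\end{lemma}
\begin{proof}
Let $z\in\spn(x,y)$ be a node. Its partner $z'$ in (R) has the same norm as $gz$ and the same inner products with $gx$ and $gy$. Since $gz\in\spn(gx,gy)$, we get $z'=gz$. Thus $(x,z)$ and $(z,y)$ are $(t+1)$-good.

Now take nodes $z,w$ in this span. After exchanging them if necessary, either $z\ne0$ or both are zero. Then $w$ lies in $\spn(x,z)$ or in $\spn(z,y)$. Repeating the first step shows that $(z,w)$ is $t$-good.
\end{proof}

In Sections 3.3--3.5 we assume that $V$ spans $\R^3$. A \emph{node plane} is a plane spanned by two nodes. By Lemma 1, if every node plane contains a $2$-good node, then $g$ is an isomorphism.

\subsection{Identify the labels at one node}
The next lemma is the row alignment of [5] with a count of rounds. Its proof is the reflection argument of [4].

\begin{lemma}
Let $x,y$ be independent and let $(x,y)$ be $(t+2)$-good for $g$. Then $x$ is $t$-good for $g$ or for $g\sigma_{xy}$.
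\end{lemma}
\begin{proof}
Put $\sigma=\sigma_{xy}$. For $z\notin\R x$, let $\theta(z)\in[0,\pi/2]$ be the angle between $\spn(x,z)$ and $\spn(x,y)$. Choose a node $w$ for which $\alpha=\theta(w)$ is positive and minimal. Its partner in (R) is $gw$ or $g\sigma w$. Replacing $g$ by $g\sigma$ if necessary, we may assume that both $(x,y)$ and $(x,w)$ are $(t+1)$-good.

Fix a color $\gamma$, and define a function on $\R^3$ by
\[
D(z)=\mathbf 1[z\in V,\ c^{t+2}(x,z)=\gamma]-\mathbf 1[gz\in V',\ c^{t+2}(gx,gz)=\gamma].
\]
The bijection (R) for $(x,y)$ sends each node $z$ to $gz$ or $g\sigma z$ and preserves the color in this formula. Hence $D(\sigma z)=-D(z)$. Likewise $D(\sigma_{xw}z)=-D(z)$. In particular, $D$ vanishes on both reflecting planes, and $|D|$ is invariant under both reflections.

The same bijection gives $g^{-1}V'\subseteq V\cup\sigma V$. So $D$ also vanishes where $0<\theta<\alpha$, and therefore on the whole closed double wedge $\theta\le\alpha$. The rotation $\sigma_{xw}\sigma$ has angle $2\alpha$, and the images of this wedge under its powers cover $\R^3$. Thus $D=0$ for every $\gamma$, which proves the claim.
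\end{proof}

\subsection{Pass from one node to another}
A \emph{mirror} is a plane through the origin whose reflection preserves the set $V$, with labels ignored. Call two nodes \emph{linked} if they are independent and their span is not a mirror. This notion does not involve the edges of the input graph.

\begin{lemma}
If $x$ is $(t+2)$-good for $g$ and $y$ is linked to $x$, then $y$ is $t$-good for $g$.
\end{lemma}
\begin{proof}
By Lemma 2, $y$ is $t$-good for $g$ or for $g\sigma_{xy}$. In the second case both maps send $V$ onto $V'$, so $\spn(x,y)$ would be a mirror.
\end{proof}

Very symmetric node sets have no links, so we need a second rule. For independent nodes $x,y,z$, say that $y,z$ \emph{generate at $x$} if every node is fixed by some reflection in the group $\langle\sigma_{xy},\sigma_{xz}\rangle$.

\begin{lemma}
If $y,z$ generate at $x$, and $(x,y)$ and $(x,z)$ are $(t+2)$-good for $g$, then $x$ is $t$-good for $g$.
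\end{lemma}
\begin{proof}
Suppose not. By Lemma 2, $x$ is $t$-good for both $g\sigma_{xy}$ and $g\sigma_{xz}$. So the rotation $r=\sigma_{xz}\sigma_{xy}$ permutes $V$ and satisfies $(x,v)\equiv_t(x,rv)$ for every node $v$. Hence $x$ is $t$-good for $g\sigma_{xy}r^i$ for every integer $i$.

The maps $\sigma_{xy}r^i$ are all the reflections of $\langle\sigma_{xy},\sigma_{xz}\rangle$. Given a node $v$, choose one that fixes $v$. It follows that $(x,v)$ is $t$-good for $g$. This holds for every $v$, a contradiction.
\end{proof}

\subsection{Mirror analysis}
We now show that these two rules always suffice. We use the classification of finite reflection groups [9]: a finite reflection group of $\R^3$ with no nonzero fixed vector has type $A_1\times I_2(m)$ with $m\ge2$, $A_3$, $B_3$ or $H_3$. An \emph{axis} is the intersection of two mirrors. The irreducible groups have the following incidences.

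\begin{itemize}
\item Type $A_3$ has the six mirrors $x_i=\pm x_j$. Its two orbits of axes are the 3 coordinate lines and the 4 diagonals of the cube. Each mirror contains one coordinate line and two diagonals.
\item Type $B_3$ also has the mirrors $x_i=0$, and a third orbit of axes, the 6 \emph{edge lines} $\R(e_i\pm e_j)$. A mirror $x_i=0$ contains two edge lines, and a mirror $x_i=\pm x_j$ contains one.
\item Type $H_3$ has 15 mirrors. Its three orbits of axes have 6, 10 and 15 lines, lying on 5, 3 and 2 mirrors respectively. Each mirror contains two lines of each orbit.
\end{itemize}

\begin{lemma}
Let $L$ be the set of lines spanned by nonzero nodes. One of the following holds.
\begin{itemize}
\item[(a)] Some set $Z$ of nonzero nodes meets every node plane, and any two nodes of $Z$ are joined by a path of at most four links.
\item[(b)] $L$ consists of a line $\ell$ and at least two equally spaced lines in $\ell^\perp$.
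\item[(c)] $L$ consists of the four diagonals of a cube, or of the six diagonals of a regular icosahedron.
\item[(d)] $L$ consists of the four diagonals and the three coordinate lines of a cube.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose first that a nonzero node $p$ lies on at most one mirror. Let $Z$ consist of $p$ and the nodes linked to it. A node plane that misses $p$ contains a nonzero node outside the mirror through $p$, if there is such a mirror. This node is linked to $p$, so (a) holds.

Otherwise every line of $L$ is an axis of the finite group $W$ generated by the reflections in all mirrors, and $L$ is $W$-invariant. The mirrors have no common line, since such a line would contain all nodes. So the classification applies.

For type $A_1\times I_2(m)$, the axes are a line $\ell$ and lines in $\ell^\perp$. Since $V$ spans, $L$ contains $\ell$ and at least two of the others. The lines of $L$ in $\ell^\perp$ are invariant under reflection in each of them, so they are equally spaced. This is (b).

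For an irreducible type, we try to choose an orbit $K\subseteq L$ as follows: the coordinate lines for $A_3$; the edge lines for $B_3$; and for $H_3$ the orbit of size 15 if it lies in $L$, and otherwise the orbit of size 10. If the required orbit is absent from $L$, then (b), (c) or (d) holds. If it is present, it has three properties.

\emph{(i) Every mirror contains a line of $K$.} This is in the list of incidences.

\emph{(ii) Any two nodes on lines of $K$ are joined by at most two links.} A line of $K$ shares a mirror with $s$ other lines of $K$, where
\[
(|K|,s)=(3,0),\ (6,1),\ (15,2)\ \text{or}\ (10,3).
\]
Nodes on two lines that share no mirror are linked. For two lines that share a mirror, at most $2s<|K|$ lines of $K$ equal or share a mirror with one of them. Any remaining line supplies a node linked to both. Two nodes on the same line also have a common linked node, since $s<|K|-1$.

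\emph{(iii) A node outside the lines of $K$ that has any link has a link to a node on a line of $K$.} For $A_3$, the mirrors through a diagonal contain all axes, so its nodes have no links. For $B_3$, the same holds for a coordinate line, while the mirrors through a diagonal contain only three of the six edge lines. For $H_3$ with $|K|=15$, the mirrors through an axis outside $K$ contain at most ten lines of $K$. For $H_3$ with $|K|=10$, a line of $L\setminus K$ belongs to the orbit of size 6. Its five mirrors contain all lines of $L$, so its nodes have no links.

Let $Z$ consist of the nodes on lines of $K$, other than the origin, and the nodes linked to them. By (i), $Z$ meets every mirror. By (iii), it meets every other node plane. By (ii), any two of its nodes are joined by at most four links.
\end{proof}

\subsection{3-WL distinguishes all 3D graphs}

\begin{theorem}
Let $G,G'$ be graphs in $\R^3$ with arbitrary labels. If $c^{18}(u,v)=c^{18}(u',v')$ for a pair of $G$ and a pair of $G'$, then some isomorphism $G\to G'$ sends $u$ to $u'$ and $v$ to $v'$. In particular, 18 rounds of 2-FWL, or of 3-WL, distinguish any two non-isomorphic 3D graphs.
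\end{theorem}
\begin{proof}
We have $(u,v)\equiv_{16}(u',v')$. If $u,v$ are dependent and do not span $\spn V$, take a node $j$ outside their span and its partner $j'$ from (R). The triples $(u,v,j)$ and $(u',v',j')$ have the same Gram matrix, and one of $(u,j)$, $(j,v)$ spans $\spn(u,v,j)$. Continue with that pair. After at most two such steps we obtain $g\in O(3)$ and a $14$-good pair whose span $h$ satisfies
\[
u,v\in h,\qquad gu=u',\qquad gv=v',\qquad \dim h=\min\{2,\dim\spn V\}.
\]
By Lemma 1, all pairs of nodes in $h$ are $12$-good. If $V\subseteq h$, we are done. Otherwise $V$ spans $\R^3$. We may replace $g$ by $g\sigma_h$, where $\sigma_h$ is the reflection in $h$, without changing it on $h$. We follow the cases of Lemma 5.

\emph{Case (a).} Choose $x\in Z\cap h$. By Lemma 2, after the possible replacement, $x$ is $10$-good. By Lemma 3, all nodes of $Z$ are $2$-good. Since $Z$ meets every node plane, $g$ is an isomorphism.

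In the other cases we choose three independent nodes, two of which lie in $h$. By (R), after the possible replacement, all three pairs among them are $11$-good.

\emph{Case (b).} Choose $p$ on $\ell$ and $y,z$ on consecutive lines of $L$ in $\ell^\perp$. Two of them can be taken in $h$, because $h$ equals $\ell^\perp$ or contains $\ell$. The nodes $y,z$ generate at $p$, so $p$ is $9$-good by Lemma 4. All pairs in $\ell^\perp$ are $9$-good by Lemma 1. Every other node plane contains $p$, so $g$ is an isomorphism.

\emph{Case (c).} The node planes through any line of $L$ are three, or five, equally spaced planes. The reflections in any two of them generate the reflections in all of them. So Lemma 4 makes the three chosen nodes $9$-good. Any nonzero node $x$ is independent of some two of these, and those two generate at $x$. Thus every nonzero node is $7$-good.

\emph{Case (d).} Every node plane contains either two coordinate lines, or a coordinate line and a diagonal. So we can choose two nodes on distinct coordinate lines and one on a diagonal. At each of the two coordinate nodes, the planes to the other chosen nodes meet at $45^\circ$. The group they generate contains the reflections in all four node planes through that coordinate line. At the diagonal node, the argument of case (c) applies. Hence the three nodes are $9$-good. As in case (c), every nonzero node on a diagonal is then $7$-good. Each node plane contains a diagonal or one of the two chosen coordinate nodes, so $g$ is an isomorphism.
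\end{proof}

\section{Does 3-WL need all the distances?}

\subsection{Low-rank matrices can replace coordinates}
Consider a labeled graph without positions, and use equality of nodes in place of distance in $c^0$. Let $\chi$ be the stable 2-FWL coloring, computed jointly when two graphs are compared. The \emph{color of a node} $u$ is $\chi(u,u)$.

The matrices that are constant on the classes of $\chi$ form the \emph{coherent algebra}. It contains the identity and the all-ones matrix, and is closed under transposition. If two graphs have a stable color in common, they have the same stable colors. Matching these colors then gives an algebra isomorphism that preserves transposes and traces [10].

\begin{corollary}
Suppose that the coherent algebra of $G$ contains a real matrix $M$ of rank at most 3 in which distinct nodes of the same color have distinct rows. Let $G'$ be any labeled graph. If $\chi(u,v)=\chi(u',v')$, then some isomorphism $G\to G'$ sends $(u,v)$ to $(u',v')$.
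\end{corollary}
\begin{proof}
Let $M'$ correspond to $M$. The matrices $MM^{\mathsf T}$ and $M'M'^{\mathsf T}$ have the same traces of powers, and hence the same spectrum. Both are therefore Gram matrices of vectors $p(\cdot)$ in $\R^3$. In both graphs, norms and inner products are the same functions of $\chi$. In particular, distinct nodes of the same color have distinct vectors.

A node with $p(u)=0$ is thus alone in its color. The color of a pair containing it is determined by the colors of the two nodes, so we may delete such nodes and restore them afterwards. Rescale the remaining vectors so that different node colors have different norms.

We obtain two 3D graphs, labeled by $\chi$, whose distances are functions of their labels. The 2-FWL test splits none of these labels. Theorem 1 gives the isomorphism. If $u$ or $v$ was deleted, it is enough to prescribe the image of the node that remains, if any.
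\end{proof}

In the language of [10], every coherent configuration that admits such a matrix is schurian and separable.

\subsection{Edge lengths can be enough}
A \emph{framework} is a graph with distinct node positions. It is \emph{universally rigid} if every realization with the same edge lengths, in any dimension, is congruent to it. For example, this holds in $\R^3$ if the first four nodes are affinely independent and pairwise adjacent, and each later node is adjacent to four affinely independent earlier nodes. Sparse distance tests for generic positions are studied in [11]. The next statement needs no genericity.

\begin{corollary}
Give 3-WL only the edges of a universally rigid framework in $\R^3$, labeled by their lengths. Every framework that it fails to distinguish from this one is isomorphic and congruent to it.
\end{corollary}
\begin{proof}
We use the standard averaging argument for semidefinite programs [12]. Let $X$ be the centered Gram matrix. Let $P$ be its orthogonal projection onto the coherent algebra, obtained by averaging over each color class.

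The projection $E$ onto the negative eigenspaces of $P$ is a polynomial in $P$. Hence $\operatorname{tr}(PE)=\operatorname{tr}(XE)\ge0$, so $P$ is positive semidefinite. Its entries sum to zero, as those of $X$ do.

The edges in one color class have a common length $l$. Their first endpoints are uniformly distributed over one node color, and so are their second endpoints. Averaging $X_{uu}+X_{vv}-2X_{uv}=l^2$ over the class gives the same equation for $P$. Thus $P$ is the Gram matrix of a centered realization with the given edge lengths. Universal rigidity gives $P=X$.

Corollary 1, with $M=X$, gives an isomorphism that preserves edge lengths. By universal rigidity it is a congruence.
\end{proof}

\section{Does $k$-FWL have tricks in higher dimensions?}

\subsection{$(d-1)$-FWL distinguishes all graphs in $\R^d$}

\begin{corollary}
For $d\ge3$, $(d-1)$-FWL distinguishes any two non-isomorphic graphs in $\R^d$ with arbitrary node and edge labels.
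\end{corollary}
\begin{proof}
Suppose that the test does not distinguish two centered graphs, and let $\chi$ be its stable coloring. As in Section 3.1, $\chi$ determines the inner products within a tuple. Choose $b\in V^{d-3}$ spanning a subspace of dimension $\min\{d-3,\dim\spn V\}$. Choose $b'$ so that some extensions of $b$ and $b'$ have the same color.

Label the pairs of the two graphs by $\chi(b,y,z)$ and $\chi(b',y',z')$. These labels are jointly stable under 2-FWL. They determine the Gram matrix $M$ of the projections of $V$ onto $\spn(b)^\perp$, which has rank at most 3. Two distinct nodes of the same color have equal projections onto $\spn(b)$, so they have distinct rows in $M$. Corollary 1 gives a bijection that preserves the new labels, and therefore the original distances and labels.
\end{proof}

\subsection{Twisted label analysis}
We now build label tricks by twisting one part of a symmetric structure, in the spirit of [6]. Use the sets $A,H\subset\R^d$ of Section 2.2, with $d\ge4$. Let $W$ be the group of signed coordinate permutations with an even number of sign changes. This is the full isometry group of $A\cup H$: an isometry fixes the barycenter $0$, preserves $A$ and $H$ because their norms differ, and so is a signed permutation preserving $H$.

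For a $k$-tuple $a$, let $\nu(a)$ be the number of its entries in $H$. Fix a normal subgroup $N\subseteq W$ and an element $\tau\in W$. Define two $k$-ary graphs on $A\cup H$. In $X$, label $a$ by its orbit $Na$. In $X_\tau$, label $a$ by $N\tau^{-1}a$ if $\nu(a)=0$, and by $Na$ otherwise.

\begin{lemma}
Suppose that, whenever $\nu(a)=1$, the stabilizer of $a$ in $W$ maps onto $W/N$. Then $k$-FWL does not distinguish $X$ from $X_\tau$.
\end{lemma}
\begin{proof}
Write $a\sim ga$ if $\nu(a)=0$ and $g\in\tau N$, or if $\nu(a)\ge1$ and $g\in N$. By hypothesis, when $\nu(a)=1$ we have $a\sim ga$ for every $g\in W$, and the image $ga$ can be realized by an element of any coset of $N$. We show by induction on the round that $a\sim a'$ implies equal colors in $X$ and $X_\tau$.

Initially, distances agree. Let $b$ be a tuple formed from the entries of $a$. Its label agrees with that of its image by definition, except possibly when $\nu(b)=0<\nu(a)$. In that case $b$ has at most $k-1$ distinct entries, all in $A$. Its stabilizer therefore maps onto $W/N$, so $Nb=Wb$ and the labels again agree.

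For the induction step, choose $g_A,g_H\in W$ that both send $a$ to $a'$. If $\nu(a)=0$, take both in $\tau N$. If $\nu(a)\ge2$, take both in $N$. If $\nu(a)=1$, take $g_A\in\tau N$ and $g_H\in N$. Define a bijection $j\mapsto j'$ by $g_A$ on $A$ and by $g_H$ on $H$.

Whenever the map used for $j$ was chosen in $\tau N$, we have $\nu(a[j/i])\le1$. Whenever it was chosen in $N$, we have $\nu(a[j/i])\ge1$. So $a[j/i]\sim a'[j'/i]$ for all $i,j$, and the updates agree.

Finally, sending $a$ to $\tau a$ if $\nu(a)=0$, and to itself otherwise, is a bijection of tuples that preserves all colors.
\end{proof}

\subsection{The exact range of $k$-FWL}

\begin{theorem}
Let $k\ge2$. The $k$-FWL test distinguishes all non-isomorphic $k$-ary graphs in $\R^d$ if and only if $d\le\max\{k,3\}$. For $k=2$ and $d=4$, it already fails on the undirected graphs $G_1,G_2$ of Section 2.2.
\end{theorem}
\begin{proof}
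\emph{Completeness.} The case $k=2$ is Theorem 1. Let $d\le k$, and suppose that two centered $k$-ary graphs are not distinguished. Choose a tuple $a$ spanning $\spn V$, a tuple $a'$ of the same stable color, and an orthogonal map $g$ with $ga=a'$. Call a tuple good if $g$ sends it to a tuple of the same stable color.

As in Lemma 1, replacing an entry of a good tuple by a node in the span of that tuple gives a good tuple. Permuting entries also preserves goodness. Given any tuple $b$, insert a maximal independent set of its entries into $a$, one at a time, keeping the tuple spanning. This is possible by the Steinitz exchange lemma. Then insert the other entries of $b$, which lie in the span of those already inserted. Thus $b$ is good, and $g$ is an isomorphism.

\emph{Failure for $k=2$, $d=4$.} Let $N$ be the kernel of the action of $W$ on the three partitions of the coordinates into two pairs, so $W/N\cong S_3$. The stabilizer of $(\pm e_i,h)$, with $h\in H$, induces all permutations of the other three coordinates, with signs chosen to fix $h$. It therefore maps onto $W/N$.

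Let $\tau$ exchange coordinates 2 and 3. The edge set of $G_1$ is a union of $N$-orbits. The same labels that mark the edges of $G_1$ in $X$ mark the edges of $G_2$ in $X_\tau$. By Lemma 6, 2-FWL does not distinguish $G_1$ from $G_2$.

\emph{Failure for $k\ge3$, $d=k+1$.} Let $N$ be the subgroup of determinant 1, and let $\tau\notin N$. Any $k-1$ nodes of $A$ leave two coordinates $i,j$ unused. Given $h\in H$, the reflection
\[
(x_i,x_j)\longmapsto(h_ih_jx_j,\ h_ih_jx_i)
\]
belongs to $W$ and fixes these nodes and $h$. So Lemma 6 applies.

An isomorphism $X\to X_\tau$ would be an element $g\in W$. The tuple $(e_1,\dots,e_k)$ has trivial stabilizer in $W$, so preserving its label forces $g\in\tau N$. Now consider the $k$-tuple consisting of
\[
(1,1,1,1,1,\dots,1),\quad(1,1,-1,-1,1,\dots,1),\quad(1,-1,1,-1,1,\dots,1)
\]
and $e_5,\dots,e_d$. It also has trivial stabilizer: the first vector excludes sign changes, and the others separate all coordinates. Preserving its label forces $g\in N$, a contradiction.

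Both counterexamples embed in every higher dimension.
\end{proof}

\subsection{Future work}
Theorem 2 settles the problem for arbitrary initial labels. Our 4D counterexample uses its edges, so it does not decide whether 3-WL distinguishes all unlabeled point clouds in $\R^4$ or $\R^5$, a question raised in [4]. For graphs with labels only on pairs, we do not know the exact range of $k$-FWL when $k\ge3$. We have not tried to minimize the number of rounds in Theorem 1.

\section*{References}
{\small

[1] Xu W. Is 3-(F)WL enough to distinguish all 3D graphs? arXiv:2402.08429, 2024.

[2] Li Z, Wang X, Huang Y, Zhang M. Is distance matrix enough for geometric deep learning? arXiv:2302.05743, 2023.

[3] Hordan S, Amir T, Gortler S J, Dym N. Complete neural networks for complete Euclidean graphs. AAAI, 2024. arXiv:2301.13821.

[4] Delle Rose V, Kozachinskiy A, Rojas C, Petrache M, Barcel\'o P. Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of $d$-dimensional points. NeurIPS, 2023. Extended version: arXiv:2303.12853.

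[5] Garc\'ia A, Montealegre P, R\'ios-Wilson M, Valenzuela J. The Weisfeiler--Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.

[6] Cai J Y, F\"urer M, Immerman N. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992, 12(4): 389--410.

[7] Grohe M. The logic of graph neural networks. LICS, 2021.

[8] Pozdnyakov S N, Ceriotti M. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.

[9] Humphreys J E. Reflection Groups and Coxeter Groups. Cambridge University Press, 1990.

[10] Chen G, Ponomarenko I. Coherent Configurations. Central China Normal University Press, 2019.

[11] Sverdlov Y, Dym N. On the expressive power of sparse geometric MPNNs. arXiv:2407.02025, 2024.

[12] Bachoc C, Gijswijt D C, Schrijver A, Vallentin F. Invariant semidefinite programs. In: Handbook on Semidefinite, Conic and Polynomial Optimization. Springer, 2012.
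}

\end{document}
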